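# The Failure Probability of a Random Test Problem for the Absolute Value Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Yong tested a smoothing Newton method for the absolute value equation $Ax-|x|=b$ on $A=R_1^TR_2+nI$, where $R_1,R_2$ have independent entries uniform on $[0,1]$, and took the singular values of $A$ to exceed one. We determine how often this is false. As $n\to\infty$, the probability that $A$ has a singular value at most one has exact order $n^{-1/2}(12e^{-11})^n$. So does the probability that the equation fails to be uniquely solvable for some $b$. Both results follow from an asymptotic formula, including its constant, for the probability that $\det(\rho I+X_1\cdots X_m)<0$, where $\rho>1$ and the $X_k$ are independent matrices with i.i.d. entries of variance $1/n$. The formula holds when the centered entries are symmetric, log-concave and sharp sub-Gaussian, and the means are all zero or all positive of order $n^{-1/2}$. The constant depends on the centered laws only through their fourth cumulants.

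***Keywords**: Absolute value equation, singular value, random matrix product, precise large deviations, Kac–Rice formula*

## 1. Introduction

We study the absolute value equation (AVE)

$$Ax-|x|=b,\tag{1}$$

with $A\in R^{n\times n}$ and $b\in R^n$. Mangasarian and Meyer (2006) proved that (1) has a unique solution for every $b$ if the singular values of $A$ exceed 1. Caccetta, Qu and Zhou (2011) and Yong (2016) analyzed smoothing Newton methods under this condition.

Problem 3 of Yong (2016) is presented as a family of random matrices satisfying the condition. Its generator is `A=rand(D,D)'*rand(D,D)+D*eye(D)`. If the two random factors were equal, the condition would be automatic for $n\ge2$. They are drawn separately, however, so the model is

$$A=R_1^TR_2+nI,\qquad R_1,R_2\text{ independent, with i.i.d. entries uniform on }[0,1].\tag{2}$$

We ask how likely (2) is to violate the condition, and whether unique solvability is then really lost. This is a question about rare outlying eigenvalues of a product of nonsymmetric matrices whose entries are neither Gaussian nor centered.

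For Gaussian entries there are exact formulas for the real eigenvalues, due to Edelman, Kostlan and Shub (1994) for one matrix and to Forrester and Ipsen (2016) for products. Xu and Zeng (2025) and Byun, Lee and Oh (2026) obtained large deviation asymptotics for a single Gaussian matrix. For products with general entries, Nemish (2014) and Coston, O'Rourke and Wood (2017) described the typical absence or location of outliers.

For symmetric matrices, Guionnet and Husson (2020) showed that sharp sub-Gaussian entries have the Gaussian large deviation rate. The closest work to ours is Han (2026), which proves a large deviation principle for the spectral radius of one matrix with i.i.d. sub-Gaussian entries, under further hypotheses on their law. Such a principle determines a probability up to a factor $e^{o(n)}$.

In this paper we work to a factor $1+o(1)$, and we allow several factors and nonzero means. For symmetric, log-concave, sharp sub-Gaussian laws (Assumption 2.1), Theorem 5.1 gives the probability that the product has an odd number of real eigenvalues below $-\rho$. Theorem 5.2 gives, within constant factors, the probability of any such eigenvalue, and that of a singular value of size $1/n$ after the shift by $\rho$. The exponent for one centered matrix is the known one. To our knowledge, the finer asymptotics are new for non-Gaussian entries even in that case. Theorem 6.1 then answers the question about (2).

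We count eigenvalues with signs, as in the Euler characteristic form of the Kac–Rice formula (Adler and Taylor, 2007). After conditioning on an eigenvector, the rows remain independent, so the expected Jacobian is the determinant of a deterministic matrix. To estimate the resulting integral we split vectors into large and small coordinates, an idea used for symmetric matrices by Cook, Ducatez and Guionnet (2023).

Section 2 contains preliminary results. Section 3 studies weighted sums of the entries, and section 4 derives the integral formula. Section 5 evaluates it, section 6 treats (2), and section 7 concludes.

Our notation is as follows. The Euclidean and operator norms are $\|\cdot\|$, the nuclear norm is $\|\cdot\|_*$, and the least singular value is $\sigma_{\min}$. The vector of ones is $\mathbf 1$, and $\hat e=\mathbf 1/\sqrt n$. The standard normal density is $\gamma$. Positive constants $c,C$ may change from line to line and never depend on $n$. We write $f\asymp g$ if $cg\le f\le Cg$ for all large $n$. Finally,

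$$\Phi(\lambda)=\tfrac12(\lambda^2-1)-\ln\lambda .$$

## 2. Preliminaries

**Proposition 2.1.**

(i) (Mangasarian and Meyer, 2006.) If $\sigma_{\min}(A)>1$, then (1) is uniquely solvable for every $b$.

(ii) If $A$ has an eigenvalue in $[-1,1]$, then (1) has two distinct solutions for some $b$.

**Proof of (ii).** Let $Ax=tx$ with $x\ne0$ and $|t|\le1$, and put $y_\pm=(t|x|\pm x)/2$. Then $y_+-y_-=x$ and $|y_+|-|y_-|=tx$. Hence $Ay_+-|y_+|=Ay_--|y_-|$. ∎

The next facts are standard [14, 15].

**Proposition 2.2.**

(i) Marginals and convolutions of log-concave densities are log-concave.

(ii) A log-concave density on $R$ with variance $\sigma^2$ is at most $1/\sigma$.

(iii) A centered log-concave density on $R^2$ with identity covariance is at most $Ce^{-c\|x\|}$, with absolute constants.

**Lemma 2.1.** If $\xi$ is log-concave with variance $\sigma^2$, then $|Ee^{iy\xi}|^2\le(1+c\sigma^2y^2)^{-1}$ with $c$ absolute.

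**Proof.** Take $\sigma=1$. The density is unimodal and at most 1, so $|Ee^{iy\xi}|\le2/|y|$. This settles $|y|\ge4$.

Let $0<|y|\le4$, and let $V$ be the difference of two independent copies of $\xi$. It has variance 2 and density at most 1. So with probability at least $1/4$ it lies in $[-2,2]$ at distance at least $1/24$ from $(2\pi/y)\mathbb Z$. Thus $1-|Ee^{iy\xi}|^2=E(1-\cos yV)\ge cy^2$. ∎

**Lemma 2.2.** Let $\sigma_{\min}(M)\le\tau$, where $\tau>0$, and let $G$ have independent standard normal entries. Then each sign of $\det(M+\tau G)$ has probability at least $1/7$.

**Proof.** By the singular value decomposition and orthogonal invariance, we may take $M$ diagonal with $0\le M_{11}\le\tau$. Let $N$ be $M+\tau G$ without its first row and column. The Schur complement formula gives

$$\det(M+\tau G)=\det N\,(M_{11}+\tau G_{11}-Z).$$

Given $N$, the variable $Z$ is symmetric and independent of $G_{11}$. Hence $V=\tau G_{11}-Z$ is conditionally symmetric, and $\Pr(|V|>\tau\mid N)\ge\Pr(|G_{11}|>1)>2/7$. ∎

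**Definition 2.1.** The class $\mathcal C$ consists of the laws of random variables $\xi$ with an even log-concave density, variance 1, and $Ee^{t\xi}\le e^{t^2/2}$ for all real $t$. The last condition is called *sharp sub-Gaussianity*. We write $\kappa(\xi)=E\xi^4-3$.

The class contains the standard normal law, with $\kappa=0$, and the uniform law on $[-\sqrt3,\sqrt3]$, with $\kappa=-6/5$. It is closed under independent linear combinations whose coefficient vector has norm one.

**Assumption 2.1.** The integer $m\ge1$ is fixed. The $n\times n$ matrices $X_1,\dots,X_m$ are independent, and the entries of $X_k$ are independent copies of $(\mu_k+\xi_k)/\sqrt n$ with $\xi_k\in\mathcal C$. Either all $\mu_k$ are zero (the *centered case*), or all lie in a fixed compact subset of $(0,\infty)$ (the *noncentered case*). The number $\rho$ lies in a fixed compact subset of $(1,\infty)$. The laws, the means and $\rho$ may depend on $n$.

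Put $\Pi=X_1\cdots X_m$ and $W_k=X_k-\mu_k\sqrt n\,\hat e\hat e^T$. Indices $k$ are read modulo $m$. Let $\epsilon_1=-1$ and $\epsilon_k=1$ for $2\le k\le m$. We describe a negative eigenvalue of $\Pi$ by the system

$$X_ku_{k+1}=\epsilon_kr_ku_k,\qquad\|u_k\|=1,\quad r_k>0,\quad k=1,\dots,m.\tag{3}$$

It implies $\Pi u_1=-su_1$, where $s=r_1\cdots r_m$.

For $B\ge1$ let $\mathcal G_B$ be the event that $\|W_k\|\le B$ for all $k$. The usual argument with a $1/4$-net of the sphere gives

$$\Pr(\mathcal G_B^c)\le m\,81^ne^{-nB^2/8}.\tag{4}$$

**Lemma 2.3.** For fixed $B$ and large $n$, the following hold on $\mathcal G_B$.

(i) Every solution of (3) has $r_k\le2B$ and $\mu_k|\mathbf 1^Tu_{k+1}|\le3B$.

(ii) If $\|u\|=1$ and $\|(\rho I+\Pi)u\|\le\rho/4$, then $\|X_2\cdots X_mu\|\ge1/(4B)$.

**Proof.** Both claims are immediate in the centered case. Otherwise let $P=I-\hat e\hat e^T$ and $\mathcal K=\{x:\hat e^Tx\ge\|x\|/2\}$. We have $\|PX_k\|\le B$, and $\hat e^TX_kx\ge(\mu_k\sqrt n/2-B)\|x\|$ on $\mathcal K$. So for large $n$, each $X_k$ maps $\mathcal K$ into itself and does not shorten its vectors.

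(i) A cyclic product of the $X_j$ maps $u_k$ to $-su_k$. Hence $u_k\notin\pm\mathcal K$, and $\|Pu_k\|\ge1/2$. Applying $P$ to (3) gives $r_k\le2B$. The other bound follows from $\mu_k(\mathbf 1^Tu_{k+1})\hat e=\epsilon_kr_ku_k-W_ku_{k+1}$.

(ii) Put $w=X_2\cdots X_mu$. If $u\in\pm\mathcal K$, then $\|w\|\ge1$. If not, $B\|w\|\ge\|PX_1w\|\ge\rho/2-\rho/4$. ∎

## 3. Properties of Weighted Sums

Let $\boldsymbol\xi\in R^n$ have independent coordinates with a common law in $\mathcal C$ and fourth cumulant $\kappa$. For a unit vector $v$, let $p_v$ be the density of $v^T\boldsymbol\xi$. Where $p_v(t)>0$, define

$$f_v(t)=E[\boldsymbol\xi\mid v^T\boldsymbol\xi=t],\qquad d_v(t)=\|f_v(t)-tv\|,\qquad\ell_v(t)=\ln\frac{p_v(t)}{\gamma(t)}.$$

For Gaussian coordinates, $d_v=\ell_v=0$. All constants in this section are uniform over $\mathcal C$.

**Lemma 3.1.** There are $c_2,\delta_1>0$ such that, if $\|v\|_4^4\le\delta\le\delta_1$ and $|t|\le T:=c_2\delta^{-1/4}$, then

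(i) $p_v(t)/\gamma(t)=1+\frac{\kappa}{24}\|v\|_4^4(t^4-6t^2+3)+O(\delta^{3/2}(1+t^6))$;

(ii) $\ell_v(t)\le C\delta(1+t^2)$;

(iii) $d_v(t)\le C(1+|t|^3)\big(\|v\|_\infty^2+\delta(1+t^2)\big)\le C'\delta^{1/2}(1+|t|^3)$.

**Proof.** The function $L(z)=Ee^{z\xi}$ is even and entire, with $|L(z)|\le e^{|z|^2/2}$. So on an absolute disk $|z|\le c_0$, the function $\Lambda=\ln L$ is analytic and

$$\Lambda(z)=z^2/2+\kappa z^4/24+O(|z|^6).$$

We may also assume $\Lambda''\ge1/2$ on $[-c_0,c_0]$. For $a$ in this interval, $L(a+iy)/L(a)$ is the characteristic function of a log-concave law with variance $\Lambda''(a)$. Lemma 2.1 gives

$$|L(a+iy)|\le L(a)(1+c_1y^2)^{-1/2}.$$

Also $|L'(a+iy)|\le C|a+iy|$, since $L'(0)=0$ and $L''$ is bounded on this strip.

Take $c_2\le c_0/2$ and write $z=t+iy$. Fourier inversion gives

$$\frac{p_v(t)}{\gamma(t)}=\frac1{\sqrt{2\pi}}\int e^{t^2/2-tz}\prod_lL(v_lz)\,dy.$$

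Replacing the factor $L(v_jz)$ by $L'(v_jz)$ gives the $j$th coordinate of $p_v(t)f_v(t)/\gamma(t)$.

Since $v_l^2\le\sqrt\delta$, concavity of the logarithm gives

$$\prod_{l\ne j}(1+c_1v_l^2y^2)^{-1/2}\le(1+c_1\sqrt\delta\,y^2)^{-1/(4\sqrt\delta)}.$$

Together with $L(v_lt)\le e^{v_l^2t^2/2}$, this shows that $|y|>T$ contributes at most $\delta^2$ and $|v_j|\delta^2$ to the two integrals, once $\delta_1$ is small.

For $|y|\le T$, the first integrand, including its constant, is $\gamma(y)e^{g(z)}$. Here

$$g(z)=\sum_l\big(\Lambda(v_lz)-v_l^2z^2/2\big)=\frac\kappa{24}\|v\|_4^4z^4+O(\delta^{3/2}|z|^6)$$

is bounded. Expanding $e^g$ and using $\int\gamma(y)(t+iy)^4dy=t^4-6t^2+3$ proves (i). By taking $c_2$ and then $\delta_1$ small, we also get $p_v/\gamma\ge1/2$.

Next, $g(t)\le0$, $g'(t)$ is real, and $|g''(z)|\le C\delta|z|^2$. Thus $|e^{g(z)}|\le1+C\delta y^2(t^2+y^2)$, which proves (ii).

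The second integrand is

$$\gamma(y)e^{g(z)}\Lambda'(v_jz)=\gamma(y)\,v_jz\big(1+O(\|v\|_\infty^2|z|^2+\delta|z|^4)\big).$$

Integrate, divide by $p_v/\gamma=1+O(\delta(1+t^4))$, and sum squares over $j$. This proves (iii). ∎

**Lemma 3.2.** For every unit $v$ we have $\ell_v(t)\le2+|t|$. For large $n$,

$$\ell_v(t)+n^{-1/2}d_v(t)\le\max\{\ell_v(t),\ell_v(t)/2\}+Cn^{-1/2}(1+t^2).$$

**Proof.** The density $p_v$ is even, unimodal and at most 1. For $t\ge1$,

$$p_v(t)\le\Pr(v^T\boldsymbol\xi\ge t-1)\le e^{-(t-1)^2/2}.$$

This gives the first claim.

Since $v^Tf_v(t)=t$, there is a unit $w\perp v$ with $d_v(t)=E[w^T\boldsymbol\xi\mid v^T\boldsymbol\xi=t]$. Apply Proposition 2.2(iii) to $(v^T\boldsymbol\xi,w^T\boldsymbol\xi)$. Jensen's inequality then gives $p_v(t)e^{cd_v(t)}\le C$. Hence $d_v(t)\le C(1+t^2+\max\{-\ell_v(t),0\})$, and the second claim follows. ∎

Let $\alpha_j(v)$ be the sum of the $j$ largest numbers among $v_1^2,\dots,v_n^2$.

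**Lemma 3.3.** Fix $K\ge1$ and $\delta_0,\alpha_0\in(0,1)$. There are $\beta=\beta(K,\delta_0)\in(0,1)$ and numbers $\eta_j=\eta_j(K,\alpha_0)\to0$ such that, if $\alpha=\alpha_j(v)\le\alpha_0$ and $|t|\le K$, then

$$\sqrt{1-\alpha}\;\frac{p_v(t)}{\gamma(t)}\le1+\eta_j-\beta\,1_{\{\alpha\ge\delta_0\}}.$$

**Proof.** Write $v^T\boldsymbol\xi=Z+Y$, where $Z$ contains the $j$ largest coefficients, and put $\sigma^2=1-\alpha$. The coefficients of $Y/\sigma$ have squares at most $1/(j(1-\alpha_0))$. By Lemma 3.1(i) and unimodality, the density of $Y/\sigma$ tends uniformly to $\gamma$ as $j\to\infty$. Therefore

$$\frac{\sigma p_v(t)}{\gamma(t)}\le\frac{E\gamma((t-Z)/\sigma)}{\gamma(t)}+\eta_j=E\Big[e^{tZ-\alpha t^2/2}\,e^{-(Z-\alpha t)^2/(2\sigma^2)}\Big]+\eta_j.$$

The first exponential has mean at most 1, and the second is at most 1.

If $\alpha\ge\delta_0$, the density of $Z$ is at most $\delta_0^{-1/2}$. With probability at least $1/2$ we then have $|Z|\le2$ and $|Z-\alpha t|\ge\sqrt{\delta_0}/8$. So we may take $\beta=\frac12e^{-2K-K^2/2}(1-e^{-\delta_0/128})$. ∎

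## 4. Integral Formula

Let $\theta=(u_1,\dots,u_m,r_1,\dots,r_m)$ range over $(S^{n-1})^m\times(0,\infty)^m$. Set

$$P_k=I-u_ku_k^T,\qquad a_k=\mathbf 1^Tu_k,\qquad t_{ki}=\epsilon_k\sqrt n\,r_ku_{k,i}-\mu_ka_{k+1}.$$

Write $p_k,f_k,d_k,\ell_k$ for the functions of section 3 belonging to the law of $\xi_k$ and the vector $u_{k+1}$. Let $\bar X_k$ be the matrix with rows $n^{-1/2}(\mu_k\mathbf 1+f_k(t_{ki}))^T$. Define

$$Q(\theta)=\det\Big(I+\frac1s\prod_{k=1}^mP_k\bar X_kP_{k+1}\Big)\prod_{k,i}\frac{p_k(t_{ki})}{\gamma(\sqrt n\,r_ku_{k,i})},$$

with $Q=0$ if some $p_k(t_{ki})$ vanishes.

Under $E_*$ and $\Pr_*$, the vectors $\sqrt n\,r_ku_k$ are independent standard Gaussian vectors. In particular, the $u_k$ are uniform on the sphere and independent of the $r_k$. For a Borel set $\Omega$, let $N(\Omega)$ be the sum of $\operatorname{sign}q'(s)$ over the solutions $\theta\in\Omega$ of (3), where $q(s)=\det(sI+\Pi)$.

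**Theorem 4.1.** Almost surely, $|N(\Omega)|\le2n$ and $N(\{s>\rho\})=2\cdot1_{\{q(\rho)<0\}}$. Moreover,

$$EN(\Omega)=E_*[Q\,1_\Omega].$$

**Proof.** Every cyclic product of the $X_k$ has a density. So almost surely its eigenvalues are simple and differ from $-\rho$, and none of its eigenvectors has first coordinate zero. Each positive root of $q$ gives exactly two solutions of (3), corresponding to the sign of $u_1$. The signs of $q'$ at consecutive real roots alternate, and $q(s)\to+\infty$. This proves the first two claims.

Put $F_k=r_ku_k-\epsilon_kX_ku_{k+1}$. Identify a tangent vector $(\dot u_k,\dot r_k)$ with $y_k=\dot u_k+\dot r_ku_k$. Then

$$dF_k=(r_kP_k+u_ku_k^T)y_k-\epsilon_kX_kP_{k+1}y_{k+1}.$$

This map is the identity on the span of the $m$ block vectors $u_k$. Taking the quotient, we find that its determinant is

$$J=s^{n-1}\det\Big(I+\frac1s\prod_kP_kX_kP_{k+1}\Big).$$

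At a solution of (3), the product represents $\Pi$ on $R^n/\operatorname{span}(u_1)$. Hence $J=q'(s)$ there.

Now fix all columns of each $X_k$ except the first. When all $u_{k,1}\ne0$, the equation $F=0$ expresses the first columns as a smooth function of $\theta$. Its Jacobian has modulus $|J|/\prod_k|u_{k,1}|^n$. Apply the area formula separately where $J>0$ and where $J<0$, and integrate over the remaining columns. We obtain

$$EN(\Omega)=\int_\Omega E[J\mid F(\theta)=0]\;n^{mn/2}\prod_{k,i}p_k(t_{ki})\,d\theta.$$

The condition $F(\theta)=0$ imposes one linear equation on each row of each $X_k$. The rows therefore remain independent, with conditional means given by $\bar X_k$. Each row of $dF$ is an affine function of its own row of one $X_k$. By multilinearity, $E[J\mid F=0]$ is $J$ evaluated at the $\bar X_k$.

Finally, the density of $\theta$ under $E_*$ is $n^{mn/2}s^{n-1}\prod_{k,i}\gamma(\sqrt n\,r_ku_{k,i})$. ∎

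**Remark 4.1.** For centered Gaussian entries, $Q=1$. Thus $\Pr(\det(\rho I+\Pi)<0)=\frac12\Pr_*(s>\rho)$ in every dimension.

## 5. Asymptotic Analysis

Fix $B\ge1$ and let

$$\Omega=\{\theta:\ s>\rho,\ \ r_k\le2B,\ \ \mu_k|a_{k+1}|\le3B\text{ for all }k\}.$$

In Lemmas 5.1–5.3 we fix $r_1,\dots,r_m\le2B$ with $s>\rho$. We write $E_u,\Pr_u$ for integration over the $u_k$. All estimates are uniform in the $r_k$.

Put $\delta(u)=\max_k\|u_k\|_4^4$, so that $\delta(u)\ge1/n$. On $\Omega$,

$$|t_{ki}|\le2B\sqrt n|u_{k,i}|+3B,\qquad\sum_it_{ki}^2\le C_1n,\qquad\sum_it_{ki}^4\le Cn^2\delta(u).\tag{5}$$

Define

$$\Gamma=\exp\sum_{k,i}\big(\ell_k(t_{ki})+n^{-1/2}d_k(t_{ki})\big),$$

with $\Gamma=0$ outside $\Omega$ or when some $p_k(t_{ki})$ vanishes.

**Lemma 5.1.** For large $n$, on $\Omega$ we have $Q=w\,D\,\Delta\exp\sum_{k,i}\ell_k(t_{ki})$, where

$$|\Delta-1|\le\exp\Big(n^{-1/2}\sum_{k,i}d_k(t_{ki})\Big)-1.$$

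In the centered case $w=D=1$. In the noncentered case,

$$w=\exp\Big(-\frac n2\big(1+O(n^{-1/2})\big)\sum_k\mu_k^2a_{k+1}^2\Big),\qquad D=1+\frac{n^{m/2}}s\prod_k\mu_k\Big(1-\frac{a_k^2}n\Big).$$

In particular, $w\le1$ and $|Q|\le Cn^{m/2}w\Gamma$.

**Proof.** Take $w=\prod_{k,i}\gamma(t_{ki})/\gamma(\sqrt n\,r_ku_{k,i})$. Its formula follows from

$$\sum_it_{ki}^2=nr_k^2-2\epsilon_k\mu_kr_k\sqrt n\,a_ka_{k+1}+n\mu_k^2a_{k+1}^2.$$

The determinant in $Q$ equals $\det(I-\mathcal R-\mathcal E)$, where $\mathcal R$ and $\mathcal E$ are block cyclic. Their $(k,k+1)$ blocks are

$$\epsilon_ks^{-1/m}\mu_k\sqrt n\,P_k\hat e\hat e^TP_{k+1}\qquad\text{and}\qquad\epsilon_ks^{-1/m}P_kE_k,$$

where $E_k$ has rows $n^{-1/2}(f_k(t_{ki})-t_{ki}u_{k+1})^T$. The nuclear norm of a matrix is at most the sum of its row norms. Since $s>1$, we get $\|\mathcal E\|_*\le n^{-1/2}\sum d_k(t_{ki})$.

In the centered case $\mathcal R=0$. Otherwise $\mathcal R$ is a weighted cyclic shift on the span of the block vectors $P_k\hat e$, with weights of modulus at least $c\sqrt n$, and it vanishes on the orthogonal complement. In both cases $\|(I-\mathcal R)^{-1}\|\le1$ and $\det(I-\mathcal R)=D$.

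Take $\Delta=\det(I-(I-\mathcal R)^{-1}\mathcal E)$ and use $|\det(I+M)-1|\le e^{\|M\|_*}-1$. ∎

**Lemma 5.2.** There is $\delta_0\in(0,1)$ such that $E_u[\Gamma^2;\ \delta(u)\le\delta_0]\le C$.

**Proof.** Take $\delta_0\le\delta_1$ small enough that $c_2\delta_0^{-1/4}\ge1$. Consider a shell $\delta/2<\delta(u)\le\delta$, where $\delta=2^{-l}\delta_0\ge1/n$, and put $T=c_2\delta^{-1/4}$.

By (5) and the Cauchy–Schwarz inequality, $\sum_i|t_{ki}|^3\le Cn^{3/2}\delta^{1/2}$. Lemma 3.1(ii) and (iii) then show that the terms with $|t_{ki}|\le T$ contribute at most $Cn\delta$ to $\ln\Gamma$. Every other term is at most $C|t_{ki}|$, by Lemma 3.2 and $|t_{ki}|\le C\sqrt n$. Thus

$$\ln\Gamma\le Cn\delta+CS,\qquad S=\sum_{k,i}\hat t_{ki}1_{\{\hat t_{ki}>T\}},\qquad\hat t_{ki}=2B\sqrt n|u_{k,i}|+3B.$$

Write $u_k=g_k/\|g_k\|$ with independent standard Gaussian vectors $g_k$. The event that all $\|g_k\|\ge\sqrt n/2$ is independent of $u$ and has probability at least $2^{-m}$. On it, $\hat t_{ki}\le4B|g_{k,i}|+3B$. Hence

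$$E_ue^{4CS}\le2^m\big(1+C'e^{-c'T^2}\big)^{mn}\le2^me^{C''n\delta}.$$

The function $\|\cdot\|_4$ is 1-Lipschitz, and $E_u\|u_k\|_4^4=3/(n+2)$. Concentration on the sphere gives

$$\Pr\nolimits_u(\delta(u)>\delta/2)\le Ce^{-cn\sqrt\delta}\qquad\text{for }\delta\ge100/n.$$

By the Cauchy–Schwarz inequality, such a shell contributes at most $C\exp(Cn\delta-cn\sqrt\delta)$. These bounds have a bounded sum if $\delta_0$ is small. The shells with $\delta<100/n$ are bounded in number, and each contributes $O(1)$. ∎

**Lemma 5.3.** With this $\delta_0$, we have $E_u[\Gamma;\ \delta(u)>\delta_0]\le e^{-cn}$ for large $n$.

**Proof.** The sum of $j$ specified squared coordinates of a uniform unit vector has the Beta$(j/2,(n-j)/2)$ law. A union bound over the coordinates gives, for fixed $j$ and $\alpha_0<1$,

$$\Pr\nolimits_u(\alpha_j(u_k)>\alpha_0)\le n^{O(1)}(1-\alpha_0)^{n/2},\tag{6}$$

$$E_u\big[(1-\alpha_j(u_k))^{-n/2};\ \alpha_j(u_k)\le\alpha_0\big]\le n^{O(1)}.\tag{7}$$

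Lemma 3.2 and (5) give $\Gamma\le e^{C_2n}$. Choose $\alpha_0$ with $\sqrt{1-\alpha_0}<e^{-C_2-1}$. For any fixed $j$, (6) then disposes of the set where some $\alpha_j(u_k)>\alpha_0$.

Take $K_0\ge\max\{1,\sqrt{2C_1}\}$. For each $k$, at least $n/2$ indices $i$ have $|t_{ki}|\le K_0$. Let $\beta=\beta(K_0,\delta_0)$ and $\eta=\beta/(100m)$. Choose $K\ge K_0$ with $3C_1/K\le\eta$. Then choose $j$ so that $\eta_j\le\eta$ in Lemma 3.3 for both $K_0$ and $K$.

Suppose that all $\alpha_j(u_k)\le\alpha_0$, and put $h_k=-\frac12\ln(1-\alpha_j(u_{k+1}))\ge0$. We bound the quantities $\max\{\ell_k,\ell_k/2\}$ at the points $t_{ki}$.

- For each $k$, those with $|t_{ki}|>K$ sum to at most $\eta n$, by Lemma 3.2 and (5).
- Each of the others is at most $h_k+\eta$, by Lemma 3.3.
- If $\delta(u)>\delta_0$, some $k$ has $\alpha_j(u_{k+1})\ge\|u_{k+1}\|_\infty^2\ge\|u_{k+1}\|_4^4>\delta_0$. For this $k$, at least $n/2$ terms are at most $h_k-\beta/4$.

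Lemma 3.2 now gives

$$\ln\Gamma\le n\sum_kh_k-\frac{\beta n}8+\frac{\beta n}{50}+C\sqrt n.$$

The claim follows from (7) and the independence of the $u_k$. ∎

**Theorem 5.1.** Suppose that Assumption 2.1 holds, and put $\lambda=\rho^{1/m}$. Then, uniformly in the parameters,

$$\Pr\big(\det(\rho I+\Pi)<0\big)=(1+o(1))\,\frac{\omega\,\exp\Big(\frac38(\lambda^2-1)^2\sum_k\kappa(\xi_k)\Big)}{2\sqrt{\pi mn}\;\lambda^{m-1}(\lambda^2-1)}\;e^{-mn\Phi(\lambda)},\tag{8}$$

where $\omega=1$ in the centered case and $\omega=1/\rho$ in the noncentered case.

**Proof.** *Step 1: truncation.* By Theorem 4.1 and Lemma 2.3(i),

$$\Pr(\det(\rho I+\Pi)<0)=\tfrac12E_*[Q1_\Omega]+O\big(n\Pr(\mathcal G_B^c)\big).$$

By (4), we can fix $B$ so that the error is exponentially smaller than $e^{-mn\Phi(\lambda)}$. We also require $2B>\lambda+1$ throughout the parameter range.

*Step 2: integration over the spheres.* Let $\mathcal T$ be the set where, for every $k$,

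$$\|u_k\|_\infty\le n^{-1/2}\ln n,\qquad\big|n\|u_k\|_4^4-3\big|\le n^{-1/4}.$$

Write $u_k=g_k/\|g_k\|$. Gaussian tail bounds and moment bounds for independent sums show that $\Pr_u(\mathcal T^c)$ is smaller than every power of $1/n$.

In the noncentered case, let $\mathcal T'$ be the part of $\mathcal T$ where all $|a_k|\le n^{-1/4}$. On $\mathcal T\setminus\mathcal T'$ we have $w\le e^{-c\sqrt n}$. In the centered case let $\mathcal T'=\mathcal T$. In both cases $E_u[w^2;\mathcal T'^c]$ is smaller than every power of $1/n$. By Lemmas 5.1–5.3 and the Cauchy–Schwarz inequality, so is $E_u[|Q|1_\Omega;\mathcal T'^c]$.

For large $n$, the set $\mathcal T'$ satisfies the constraints of $\Omega$, and $|t_{ki}|\le C\ln n$ on it. Apply Lemma 3.1 with $\delta=4/n$. Part (iii) gives $n^{-1/2}\sum d_k(t_{ki})=O(n^{-1/2}\ln^5n)$, so $\Delta=1+o(1)$. Part (i) gives

$$\sum_i\ell_k(t_{ki})=\frac{\kappa(\xi_k)}{24}\cdot\frac3n\cdot n(3r_k^4-6r_k^2+3)+o(1)=\frac38\kappa(\xi_k)(r_k^2-1)^2+o(1).$$

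In the noncentered case, the density of $a_k$ is largest at zero and converges locally uniformly to $\gamma$. Hence $E_u[w;\mathcal T']\sim\prod_k(\mu_k\sqrt n)^{-1}$, while $D\sim s^{-1}\prod_k(\mu_k\sqrt n)$ on $\mathcal T'$. We conclude that

$$E_u[Q1_\Omega]=(1+o(1))\,s^{-\iota}\exp\Big(\frac38\sum_k\kappa(\xi_k)(r_k^2-1)^2\Big),\tag{9}$$

with $\iota=0$ in the centered case and $\iota=1$ otherwise. The right side is bounded, uniformly in the $r_k\le2B$ with $s>\rho$.

*Step 3: integration over the radii.* By Stirling's formula, $x_k=\ln r_k$ has density $(1+O(1/n))\sqrt{n/\pi}\,e^{-n\phi(x_k)}$, where $\phi(x)=\Phi(e^x)$. This function is strictly convex, with

$$\phi'(\ln\lambda)=\lambda^2-1>0,\qquad\phi''(\ln\lambda)=2\lambda^2.$$

On $\{\sum x_k\ge\ln\rho\}$, the sum $\sum\phi(x_k)$ therefore has its unique minimum at $x_1=\dots=x_m=\ln\lambda$. Put $x_k=\ln\lambda+z/m+y_k$ with $\sum y_k=0$, so that $dx=m^{-1/2}dz\,dy$. Laplace's method gives

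$$\Pr\nolimits_*(s>\rho)\sim\Big(\frac n\pi\Big)^{m/2}\frac{e^{-mn\Phi(\lambda)}}{\sqrt m\,n(\lambda^2-1)}\Big(\frac\pi{n\lambda^2}\Big)^{(m-1)/2}=\frac{e^{-mn\Phi(\lambda)}}{\sqrt{\pi mn}\,\lambda^{m-1}(\lambda^2-1)}.$$

It also shows that, conditionally on $s>\rho$, every $r_k-\lambda$ tends to zero in probability. Integrating (9) proves (8). ∎

**Remark 5.1.** The exponent and the power of $n$ in (8) are the same throughout $\mathcal C$, but the constant is not. A fourth cumulant factor of similar form occurs for products of characteristic polynomials inside the unit disk in Afanasiev (2019).

**Theorem 5.2.** Suppose that Assumption 2.1 holds, and fix $h>0$. Each of the following events has probability $\asymp n^{-1/2}e^{-mn\Phi(\lambda)}$, uniformly in the parameters:

(i) $\Pi$ has a real eigenvalue within $h/n$ of $-\rho$;

(ii) $\sigma_{\min}(\rho I+\Pi)\le h/n$;

(iii) $\Pi$ has a real eigenvalue below $-\rho$.

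**Proof.** Write $p(\rho)$ for the probability in (8). The derivative of $m\Phi(\rho^{1/m})$ with respect to $\rho$ is $\nu=(\lambda^2-1)/\rho$. Hence, for bounded $z$,

$$p(\rho+z/n)=(e^{-\nu z}+o(1))\,p(\rho).\tag{10}$$

Event (i) occurs whenever $q(\rho-h/n)<0<q(\rho+h/n)$. Its probability is therefore at least

$$p(\rho-h/n)-p(\rho+h/n)=(2\sinh\nu h+o(1))\,p(\rho).\tag{11}$$

Event (i) implies event (ii), so we next bound (ii) from above. Choose $B$ with $\Pr(\mathcal G_B^c)=o(p(\rho))$. Put $Z=X_2\cdots X_m$, which is almost surely invertible, and $\tau=4Bh/n$. If (ii) and $\mathcal G_B$ both hold, Lemma 2.3(ii) gives $\sigma_{\min}(X_1+\rho Z^{-1})\le\tau$. Lemma 2.2, applied conditionally on the $X_k$ with an independent $G$, yields

$$\Pr(\text{(ii)})\le7\Pr\big(\det(\rho I+(X_1+\tau G)Z)<0\big)+o(p(\rho)).$$

Let $\zeta=\sqrt{1+n\tau^2}=1+O(1/n)$. The matrix $(X_1+\tau G)/\zeta$ satisfies Assumption 2.1, with mean parameter $\mu_1/\zeta$. Apply Theorem 5.1 to the new product, with $\rho/\zeta=\rho+O(1/n)$ in place of $\rho$. The right side is $O(p(\rho))$.

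Event (iii) has probability at least $p(\rho)$. On $\mathcal G_B$, all negative eigenvalues are at least $-(2B)^m$, by Lemma 2.3(i). Cover $[-(2B)^m,-\rho]$ by intervals of length $1/n$ and apply the upper bound for (i) to each. Since $\nu$ is bounded below on this range, the bounds decrease geometrically, and their sum is $O(p(\rho))$. ∎

## 6. Results for the Test Problem

We return to (2), and put

$$p_n=\frac{e^{-108.9}}{528\sqrt{6\pi n}}\,\big(12e^{-11}\big)^n,\qquad12e^{-11}\approx2.004\times10^{-4}.$$

Let $\mathcal U$ be the event that (1) fails to be uniquely solvable for some $b$.

**Theorem 6.1.** Let $A$ be given by (2), and let $n\to\infty$.

(i) For every fixed real $t$, $\Pr(\det(A-tI)<0)=(e^{11t}+o(1))\,p_n$.

(ii) There is an absolute constant $C$ such that

$$(2\sinh11-o(1))\,p_n\le\Pr(\mathcal U)\le\Pr(\sigma_{\min}(A)\le1)\le Cp_n.$$

In particular, $\Pr(\mathcal U\mid\sigma_{\min}(A)\le1)$ is bounded away from zero for large $n$.

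**Proof.** A uniform variable on $[0,1]$ has the form $(\sqrt3+\xi)/\sqrt{12}$, with $\xi$ uniform on $[-\sqrt3,\sqrt3]$. Therefore

$$A=\frac n{12}\,(12I+X_1X_2),$$

and Assumption 2.1 holds with $m=2$, $\mu_1=\mu_2=\sqrt3$ and $\rho=\lambda^2=12$. In (8) we have

$$2\Phi(\lambda)=11-\ln12,\qquad\omega=\frac1{12},\qquad\frac38\cdot11^2\cdot\Big(-\frac{12}5\Big)=-108.9.$$

So (8) gives $\Pr(\det A<0)\sim p_n$. Here $\nu=11/12$, and (10) with $z=-12t$ proves (i).

Take $h=12$ in Theorem 5.2. Its event (i) says that $A$ has an eigenvalue in $[-1,1]$, and its event (ii) says that $\sigma_{\min}(A)\le1$. By Proposition 2.1, $\mathcal U$ lies between these two events. The bounds follow from (11) and Theorem 5.2. ∎

Theorem 6.1 is asymptotic, and we do not claim that $p_n$ is accurate in the dimensions $4\le n\le25$ used by Yong (2016). Failure is nevertheless possible in all of them.

**Proposition 6.1.** For every $n\ge4$, $\Pr(\mathcal U)>0$.

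**Proof.** Let $k=\lfloor n/2\rfloor$ and $l=\lceil n/2\rceil$, so that $kl\ge n$. Let $J_{kl}$ be the $k\times l$ matrix of ones, and take

$$R_1^T=\begin{pmatrix}0&J_{kl}\\J_{lk}&0\end{pmatrix},\qquad R_2=\frac n{kl}\begin{pmatrix}J_{kk}&0\\0&J_{ll}\end{pmatrix}.$$

The product $R_1^TR_2$ has rank two and simple eigenvalues $\pm n$. Thus $0$ is a simple eigenvalue of $A$. A real eigenvalue in $(-1,1)$ persists on a relatively open subset of $[0,1]^{2n^2}$, and Proposition 2.1(ii) applies. ∎

## 7. Conclusion

The generator (2) guarantees neither the singular value condition nor unique solvability for all right-hand sides when $n\ge4$. Both failures have probability of exact order $n^{-1/2}(12e^{-11})^n$ as $n\to\infty$. This follows from a precise large deviation formula for products of matrices satisfying Assumption 2.1.

We have found the limiting constant for the sign of the determinant, but not for the two failure events. It also remains open how often the equation is unsolvable for the particular random vector $b$ drawn in the test.
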